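# HOW CALIBRATED CAN A DETERMINISTIC EXPIRY FORECAST BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecast of when a language model's knowledge will expire is useful only while its probabilities stay calibrated, and calendar drift can end that calibration. We determine how much of it a deterministic recalibrator can preserve on arbitrary sequences of lifetimes that are revealed with bounded delay. For survival curves on $M$ horizons, the long-run minimax Kullback-Leibler calibration error, summed over the horizons, is exactly $M\log(1+1/M)$. An explicit example forces this error at every sample size. A polynomial-time recalibrator approaches it while publishing monotone curves. The same formula holds for the subtree events of every finite rooted tree, including cumulative incidence under competing risks, with $M$ replaced by the number of events. The upper bound comes from a sharp coupling inequality for mean-one random variables on a tree. By comparison, the exact value is $M\log 2$ for a frozen recalibrator and $\log(M+1)$ when calibration is measured on monthly hazards.

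## 1 INTRODUCTION

A frozen language model keeps giving the same answer after the underlying fact has changed. Anonymous (2026) forecast the time to this failure with EXPIRE, a discrete-time survival model followed by a deterministic recalibration of its hazards. Their Proposition 4.5 bounds the calibration error at each horizon by the distance from the true survival probability. That bound helps only while the model is accurate, and their data already show turnover changing across chronological blocks. We ask how far the guarantee can be improved when neither accuracy nor stability over time is assumed.

Sequential calibration has a well-known obstruction. No deterministic forecaster of one binary event is calibrated on every sequence (Oakes, 1985; Dawid, 1985), although a privately randomized forecaster can be (Foster and Vohra, 1998). Deterministic guarantees have therefore been obtained by smoothing the calibration tests (Vovk et al., 2005; Kakade and Foster, 2008; Foster and Hart, 2021), by announcing intervals (Gupta and Ramdas, 2022), or by measuring distance to a calibrated sequence (Arunachaleswaran et al., 2024). The closest result for distributional forecasts is that of Marx et al. (2025), whose deterministic guarantee requires tests that are continuous in the forecast. Other work combines calibration with accuracy relative to a base predictor (Foster and Hart, 2023; Hu et al., 2026), studies randomized Kullback-Leibler calibration (Luo et al., 2025), or removes randomization for independent samples (Noarov and Roth, 2026). These results do not determine the unsmoothed error that a deterministic survival curve must incur across its horizons.

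For one horizon, Oakes's example forces a Kullback-Leibler error of $\log 2$. A curve has $M$ horizons, but one expiration time decides all of their labels. We show that the long-run minimax total is

$$\gamma_M=M\log(1+1/M)<1. \tag{1.1}$$

Thus any one horizon can be made to cost $\log 2\approx0.69$, while all horizons together can be held below one nat.

This paper has four results. First, an explicit rule for choosing lifetimes forces (1.1) against every deterministic forecaster. Second, a coupling inequality yields a recalibrator with the same constant, so the lower bound is exact. Both results hold for every finite rooted tree of events. Third, we compute the exact values for frozen forecasts and for hazard-scale calibration, the two design choices made in EXPIRE. Fourth, we characterize the finite families of events whose long-run minimax total is below one nat.

## 2 CALIBRATION UNDER ARBITRARY DRIFT

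Let the possible outcomes be the $m+1$ nodes of a rooted tree, with $m\ge1$. For a node $v$, let $D_v$ consist of $v$ and its descendants, and put $d_v=|D_v|$. Each of the $m$ non-root nodes defines an event, whose label at outcome $t$ is $y_v(t)=\mathbf 1\{t\in D_v\}$. Sums and products over $v$ run over non-root nodes unless stated otherwise.

The main example is the path $0,1,\ldots,M$, rooted at $0$. Here $t$ is the number of months survived, capped at $M$, and $y_u(t)$ indicates survival through month $u$. For $J$ competing causes, attach $J$ paths of length $M$ to a root that represents survival. Ordering each path from month $M$ down to month $1$ makes its subtrees the cumulative-incidence events of one cause, and $m=JM$.

Let $\mathcal S$ be the convex hull of the vectors $y(t)$. We call a forecast *coherent* if it belongs to $\mathcal S$. Equivalently, each $p_v$ is at least the sum of its children's entries, and the entries of the root's children sum to at most one. On a path, the coherent forecasts are the non-increasing survival curves.

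Records arrive in the order $i=1,\ldots,n$. Record $i$ supplies a bin $c_{iv}\in\{1,\ldots,B\}$ for each event, such as the decile of the EXPIRE prediction. The forecaster then publishes $p_i\in[0,1]^m$. The label $y_i$ is revealed before record $i+\Delta+1$, where $\Delta\ge0$ is the delay. No probability model is imposed on the sequence.

Let $k_{v,q}$ count the records with $p_{iv}=q$, and let $\bar y_{v,q}$ be their mean label. Define

$$\mathrm{KE}_v=\sum_q\frac{k_{v,q}}n\,\mathrm{kl}(\bar y_{v,q},q),\qquad \mathrm{CE}_v=\sum_q\frac{k_{v,q}}n\,|\bar y_{v,q}-q|,\qquad \mathrm{KE}=\sum_v\mathrm{KE}_v, \tag{2.1}$$

where $\mathrm{kl}$ is the Bernoulli relative entropy in nats. The quantity $\mathrm{CE}_v$ is the empirical version of the error in Anonymous (2026). The quantity $\mathrm{KE}_v$ is the normalized KL-calibration error of Luo et al. (2025). It equals the largest average reduction in the log loss

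$$\ell(q,y)=-y\log q-(1-y)\log(1-q)$$

that can be obtained by relabeling the forecast values in hindsight. Our target is $V_n=\inf\sup\mathrm{KE}$. The infimum is over deterministic coherent forecasters, and the supremum is over sequences of bins and outcomes.

## 3 JOINT RECALIBRATION OF ALL HORIZONS

Fix an integer $N\ge4m$, a precision $\eta>0$, and the grid $\mathcal G=\{1/N,\ldots,(N-1)/N\}$. A *cell* is a triple $(v,c,q)$ consisting of an event, a bin, and a grid value. Each cell keeps an estimate of its own event frequency, as in the calibeating procedure of Foster and Hart (2023). Given the current estimates $r_v(q)\in(0,1)$, define

$$\Gamma(p)=\max_t\sum_v\big[\ell(p_v,y_v(t))-\ell(r_v(p_v),y_v(t))\big]. \tag{3.1}$$

This is the most that the cell estimates could gain over the published forecast on the next record. The recalibrator makes this gain as small as possible, treating all horizons jointly.

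**Algorithm 1** Deterministic joint recalibration

1. Divide the records into $\Delta+1$ streams by their index modulo $\Delta+1$, and treat each stream separately.
2. At record $i$, set $r_v(q)=(a+1)/(k+2)$. Here $k$ counts the stream's earlier records in cell $(v,c_{iv},q)$, and $a$ is the sum of their labels.
3. Publish $p_i\in\mathcal S\cap\mathcal G^m$ that minimizes (3.1) to within $m\eta$, using the dynamic program in Appendix B.

The first step is the usual reduction for delayed feedback (Weinberger and Ordentlich, 2002). Within a stream, all earlier labels are available.

## 4 THEORETICAL PROPERTIES

We begin with the limit that no deterministic method can pass. All proofs are in the appendices.

**Theorem 4.1.** *For every rooted tree with $m+1$ nodes, every $n\ge1$, and every deterministic forecaster, some fixed sequence of outcomes gives*

$$\mathrm{KE}\ge\gamma_m=m\log(1+1/m).$$

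*This holds even with immediate feedback and without the coherence requirement.*

For survival curves the example is simple. A fact expires in the first month $u$ whose published survival probability exceeds $1-u/(M+1)$, and it survives if there is no such month. For $M=1$ this is Oakes's rule. The argument also covers randomized forecasters if outcomes may react to the published forecast.

The matching upper bound rests on the following inequality.

**Lemma 4.2.** *For each non-root node $v$, fix a finitely supported law for a positive pair $(I_v,O_v)$ with $\mathbb EI_v=\mathbb EO_v=1$. Put*

$$Z_t=\prod_{v:\,t\in D_v}I_v\prod_{v:\,t\notin D_v}O_v.$$

*The pairs can be coupled, preserving the law of each pair, so that $\mathbb E\log\max_tZ_t\le\gamma_m$. In particular, some choice of one support point for each pair gives $\max_tZ_t\le(1+1/m)^m<e$.*

With independent pairs, bounding the maximum by the sum gives only $\log(m+1)$. The coupling removes this growth. It combines the uniform randomization of Markov's inequality (Ramdas and Manole, 2023) with the standard gluing of couplings along shared marginals. To our knowledge, the resulting inequality is new.

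**Theorem 4.3.** *Algorithm 1 publishes coherent forecasts in time polynomial in $m,N,\log n$, and $1/\eta$ per record. For every sequence of bins and labels $y_i\in\mathcal S$, and all functions $g_v$ with values in $[0,1]$,*

$$\frac1n\sum_{i=1}^n\sum_v\big[\ell(p_{iv},y_{iv})-\ell(g_v(c_{iv},p_{iv}),y_{iv})\big]\le\gamma_m+\varepsilon_n, \tag{4.1}$$

*where*

$$\varepsilon_n=\frac{4m^2}N+m\eta+\frac{(\Delta+1)mBN\log(n+1)}n.$$

*Consequently, for fixed $m,B$, and $\Delta$,*

$$\gamma_m\le V_n\le\gamma_m+O(n^{-1/2}\log n).$$

The limit depends on the number of events and not on the shape of the tree. Theorems 4.1 and 4.3 also show that the constant in Lemma 4.2 cannot be lowered for any tree. With private randomization and outcomes fixed in advance, the term $\gamma_m$ disappears in expectation (Appendix A.3). It is therefore exactly the price of determinism.

Labels in $\mathcal S$ may be fractional. The upper bound thus covers interval-conditional pseudo-outcomes such as those of Anonymous (2026), provided they reach the recalibrator within the stated delay. In that case it guarantees calibration against the pseudo-outcomes, which need not imply calibration against the latent lifetimes.

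**Corollary 4.4.** *For survival curves on $M$ horizons, Algorithm 1 satisfies*

$$\sum_{u=1}^M\mathrm{CE}_u^2\le\frac{\gamma_M+\varepsilon_n}2.$$

*Its Brier score, averaged over records and all $M$ horizons, exceeds that of the best hindsight recalibration $g_u(c_{iu})$ of the base model's bins by at most $(\gamma_M+\varepsilon_n)/(2M)$.*

Unlike Proposition 4.5 of Anonymous (2026), this bound makes no reference to the true survival curve. Its second part limits what is lost when the base model is accurate.

We next isolate two features of EXPIRE. Call a forecaster *frozen* if it does not use the labels of the $n$ evaluated records. Define the *hazard-scale error* by grouping the records at risk in month $h$ by their predicted hazard, applying the formula for $\mathrm{KE}_v$ to the label "expires in month $h$," and summing over $h$. The normalization remains $n$.

**Proposition 4.5.** *For survival curves on $M$ horizons and every $n\ge1$:*

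*(a) the minimax value of $\mathrm{KE}$ among frozen deterministic forecasters is $M\log2$;*

*(b) the minimax hazard-scale error among all deterministic forecasters is $\log(M+1)$, and it is attained by always predicting the uniform lifetime distribution.*

On the hazard scale, feedback is of no help in the worst case. On the survival scale, it reduces an error linear in $M$ to less than one nat in the long run.

Finally, consider any $m$ events on a finite outcome set. Two events *cross* if all four combinations of their labels occur. For this statement, forecasts may be arbitrary vectors in $[0,1]^m$.

**Corollary 4.6.** *Fix $B$ and $\Delta$. If no two events cross, the deterministic minimax value of $\mathrm{KE}$ has limit superior at most $\gamma_m<1$. If some two events cross, it is at least $\log4$ for every $n$.*

Thus no family has a limiting value in $[1,\log4)$. The second case includes two concurrent members of a set-valued relation when either member can expire without the other.

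## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the exact formulas. At the 24-month horizon used by EXPIRE, the optimal long-run total is about one seventeenth of the best guarantee available to a frozen recalibrator.

**Table 1: Minimax total calibration error in nats.** The first row is a limit as $n\to\infty$. The other rows hold for every $n$.

| Setting | $M=1$ | $M=2$ | $M=12$ | $M=24$ |
|---|---|---|---|---|
| Survival scale, updated | 0.693 | 0.811 | 0.961 | 0.980 |
| Survival scale, frozen | 0.693 | 1.386 | 8.318 | 16.636 |
| Hazard scale, updated or frozen | 0.693 | 1.099 | 2.565 | 3.219 |

## 6 CONCLUDING REMARKS

Under arbitrary drift and bounded feedback delay, the long-run minimax Kullback-Leibler calibration error of a deterministic survival forecast totals exactly $M\log(1+1/M)$. We have not determined the exact constants for absolute or squared error. The upper bound also requires many more records than the delay, so it is not numerically informative for a benchmark with twelve origins and 24-month follow-up. It concerns the realized sequence and does not replace a missed-stale certificate for one future query.

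## APPENDIX

## A THEORETICAL DETAILS AND PROOFS

### A.1 THE LOWER BOUND

*Proof of Theorem 4.1.* Put $\kappa=1+1/m$ and $s_v=d_v/(m+1)$ for each non-root $v$. Call $v$ *low* if $p_v\le s_v$ and *high* otherwise. Fix an order on the children of every node. Choose the outcome by starting at the root, moving to the last low child, and repeating until the current node has no low child. We construct bets that multiply their stake by at least $\kappa^m$ on every record.

For a node $v$, possibly the root, with children $w_1,\ldots,w_a$, define

$$b_1=m,\qquad b_{j+1}=b_j-d_{w_j},\qquad \rho_{w_j}=d_{w_j}/b_j.$$

Since $b_{a+1}=m+1-d_v\ge0$, we have $s_{w_j}<\rho_{w_j}\le1$. The bet on a non-root node $w$ pays $I_w$ if its event occurs and $O_w$ otherwise, where

$$(I_w,O_w)=\begin{cases}\left(\dfrac{\rho_w}{s_w},\ \dfrac{1-\rho_w}{1-s_w}\right),&w\text{ low},\\[2ex] \left(0,\ \dfrac1{1-s_w}\right),&w\text{ high}.\end{cases}$$

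In both cases $s_wI_w+(1-s_w)O_w=1$. Also $I_w>O_w$ when $w$ is low, and $I_w<O_w$ when $w$ is high. Hence

$$p_wI_w+(1-p_w)O_w\le1. \tag{A.1}$$

Let $Q_v$ be the product of $O_w$ over the strict descendants of $v$. Let $R_v$ be the product of the payoffs of those descendants at the outcome reached by starting the walk from $v$. We claim that every node satisfies

$$Q_v\ge\kappa^{d_v-1}\,\frac{m+1-d_v}m,\qquad R_v\ge\kappa^{d_v-1}. \tag{A.2}$$

Both statements are equalities at a leaf. Suppose they hold for the children of $v$, and consider $w=w_j$. Since $1/(1-s_w)=(m+1)/(m+1-d_w)$, the first statement gives

$$O_wQ_w\ge\kappa^{d_w}\ \text{ if } w\text{ is high},\qquad O_wQ_w\ge\kappa^{d_w}\,\frac{b_{j+1}}{b_j}\ \text{ in either case}. \tag{A.3}$$

Multiplying the last inequality over all children proves the bound on $Q_v$.

If all children are high, the walk stops at $v$. Then $R_v=Q_v\ge\kappa^{d_v-1}$ by the first part of (A.3). Otherwise let $w=w_j$ be the last low child. The induction hypothesis gives

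$$I_wR_w\ge\frac{m+1}{b_j}\,\kappa^{d_w-1}=\kappa^{d_w}\,\frac m{b_j}.$$

By (A.3), each child $w_l$ with $l>j$ contributes at least $\kappa^{d_{w_l}}$. The children with $l<j$ contribute at least their powers of $\kappa$ times $\prod_{l<j}b_{l+1}/b_l=b_j/m$. The factors $m/b_j$ and $b_j/m$ cancel, which proves (A.2). At the root, the product of all payoffs is therefore at least $\kappa^m$.

All records with $p_{iv}=q$ receive the same bet $(I,O)$ on $v$. Jensen's inequality and (A.1) give

$$\bar y_{v,q}\log I+(1-\bar y_{v,q})\log O\le\mathrm{kl}(\bar y_{v,q},q)+\log\{qI+(1-q)O\}\le\mathrm{kl}(\bar y_{v,q},q).$$

Terms with coefficient zero are omitted, and the overall bound is trivial if the relative entropy is infinite. Multiplying by $k_{v,q}/n$ and summing gives $\mathrm{KE}\ge m\log\kappa$. Finally, the forecaster is deterministic, so with constant bins the entire outcome sequence can be computed in advance. □

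### A.2 THE COUPLING INEQUALITY

*Proof of Lemma 4.2.* First consider one non-root node $v$. Let $W_v$ be uniform on $(0,1)$ and independent of $(I_v,O_v)$. The distribution function $F$ of $W_v/I_v$ is continuous and satisfies

$$F(x)=\mathbb E\min(1,xI_v)\le x,\qquad x\ge0.$$

Thus $U_v^+=F(W_v/I_v)$ is uniform and $I_vU_v^+\le W_v$. The same construction with $O_v$ gives a uniform variable $U_v^-$ such that $O_vU_v^-\le W_v$. We now have a joint law $\mu_v$ for $(I_v,O_v,W_v,U_v^+,U_v^-)$.

Glue these laws along the tree. Draw a uniform variable $U_{\mathrm{root}}$. Once the variable $U_{\mathrm{pa}(v)}$ of the parent of $v$ has been drawn, sample from $\mu_v$ conditionally on $U_v^+=U_{\mathrm{pa}(v)}$, and set $U_v=U_v^-$. By induction, every node variable is uniform and every five-tuple has law $\mu_v$. Almost surely,

$$I_v\le\frac{W_v}{U_{\mathrm{pa}(v)}},\qquad O_v\le\frac{W_v}{U_v}\qquad\text{for all }v. \tag{A.4}$$

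Fix an outcome $t$. If $t\in D_v$, the endpoint of the edge $\{\mathrm{pa}(v),v\}$ farther from $t$ is $\mathrm{pa}(v)$. Otherwise it is $v$. So (A.4) bounds each factor of $Z_t$ using the endpoint farther from $t$. Every node other than $t$ is that endpoint for exactly one edge. With $\beta=m/(m+1)$, it follows that

$$Z_t\le\frac{\prod_vW_v}{\prod_{j\ne t}U_j}\le\frac{\beta\prod_vW_v}{\prod_j\min(U_j,\beta)},$$

where $j$ ranges over all nodes, including the root. The last expression does not depend on $t$.

For a uniform variable $U$, we have $\mathbb E\log U=-1$ and $\mathbb E\log\min(U,\beta)=\log\beta-\beta$. Linearity of expectation now gives

$$\mathbb E\log\max_tZ_t\le\log\beta-m-(m+1)(\log\beta-\beta)=-m\log\beta=\gamma_m.$$

Some realization is no larger than this expectation, which proves the last assertion. □

### A.3 THE UPPER BOUND

We first turn Lemma 4.2 into a bound for one record. The first-order argument below is a gradient form of the hedging step used in defensive forecasting (Vovk et al., 2005; Foster and Hart, 2021).

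**Lemma A.1.** *For any functions $r_v:\mathcal G\to(0,1)$, some $p\in\mathcal S\cap\mathcal G^m$ satisfies $\Gamma(p)\le\gamma_m+4m^2/N$.*

*Proof.* Put $G=N-2m$. For $x\in[0,1]$, let $\xi(x)$ be the randomized rounding of $Gx$ to its floor or ceiling with mean $Gx$. Define

$$P_v(x)=\frac{\xi(x)+2d_v-1}N\in\mathcal G.$$

Every possible value satisfies

$$Gx+2d_v-2\le NP_v(x)\le Gx+2d_v. \tag{A.5}$$

Since $1\le d_v\le m$, this implies $x/P_v(x)\le N/G$ and $(1-x)/(1-P_v(x))\le N/G$. The functions

$$\bar I_v(x)=\mathbb E\frac{r_v(P_v(x))}{P_v(x)},\qquad \bar O_v(x)=\mathbb E\frac{1-r_v(P_v(x))}{1-P_v(x)}$$

are positive and piecewise linear, hence continuous. The preceding bounds give

$$x\bar I_v(x)+(1-x)\bar O_v(x)\le N/G. \tag{A.6}$$

Let $s$ maximize $\sum_v\int_0^{s_v}\log\{\bar I_v(x)/\bar O_v(x)\}\,dx$ over the compact convex set $\mathcal S$. From now on, evaluate $\bar I_v$ and $\bar O_v$ at $s_v$. The directional derivative from $s$ toward any $y(t)$ is nonpositive, so

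$$\begin{aligned}\sum_v\big[y_v(t)\log\bar I_v+(1-y_v(t))\log\bar O_v\big]&\le\sum_v\big[s_v\log\bar I_v+(1-s_v)\log\bar O_v\big]\\&\le m\log(N/G)\le4m^2/N.\end{aligned} \tag{A.7}$$

The second inequality uses concavity and (A.6). The third uses $N\ge4m$.

Apply Lemma 4.2 to the mean-one pairs

$$\left(\frac{r_v(P_v)}{P_v\,\bar I_v},\ \frac{1-r_v(P_v)}{(1-P_v)\,\bar O_v}\right),\qquad P_v=P_v(s_v).$$

It selects a possible value $p_v$ of each $P_v$ for which $\log Z_t\le\gamma_m$ for all $t$. Adding (A.7) cancels the normalizing constants and gives the stated bound on $\Gamma(p)$.

Every such selection is coherent. Indeed, the subtree sizes of the children $w$ of $v$ sum to $d_v-1$, so (A.5) gives

$$N\Big(p_v-\sum_wp_w\Big)\ge G\Big(s_v-\sum_ws_w\Big)+2d_v-2-2(d_v-1)\ge0.$$

For the children of the root, it gives $N\sum_wp_w\le G+2m=N$. □

The next lemma is the classical regret bound for Laplace's rule. We include a proof that allows fractional labels.

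**Lemma A.2.** *On any $k$ labels in $[0,1]$, the estimate in Step 2 of Algorithm 1 has cumulative log loss at most $\log(k+1)$ above that of the best constant.*

*Proof.* Let $a$ and $b$ be the current sums of the labels and of their complements, and put $\Phi=\int_0^1\theta^a(1-\theta)^b\,d\theta$. The estimate $r$ is the mean of the density proportional to this integrand. The function $\theta\mapsto\theta^y(1-\theta)^{1-y}$ is concave, so a new label $y$ multiplies $\Phi$ by at most $e^{-\ell(r,y)}$. The cumulative loss is thus at most $-\log\int_0^1f^k$, where $f(\theta)=\theta^{\bar y}(1-\theta)^{1-\bar y}$ and $\bar y$ is the final mean label.

Because $f$ is concave and nonnegative, the set $\{f\ge x\max f\}$ has length at least $1-x$ for $x\in[0,1]$. Therefore

$$\int_0^1f^k\ge(\max f)^k\int_0^1kx^{k-1}(1-x)\,dx=\frac{(\max f)^k}{k+1}.$$

The best constant has loss $-k\log\max f$, which proves the claim. □

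*Proof of Theorem 4.3.* Write $r_{iv}$ for the estimate in the cell used by record $i$ at event $v$. Lemma A.1 and Step 3 give

$$\sum_v\big[\ell(p_{iv},y_{iv})-\ell(r_{iv},y_{iv})\big]\le\gamma_m+4m^2/N+m\eta$$

for every label vector of the form $y(t)$. The left side is affine in the label, so the inequality extends to $\mathcal S$.

There are at most $(\Delta+1)mBN$ cells across all streams, and $g_v(c,q)$ is constant on each. By Lemma A.2, replacing the estimates by $g$ reduces the cumulative loss by at most $\log(n+1)$ per cell. Summing proves (4.1).

Taking $g_v(c,q)=\bar y_{v,q}$ makes the left side of (4.1) equal to $\mathrm{KE}$. Choose $N=\max\{4m,\lceil\sqrt n\rceil\}$ and $\eta=1/N$ to obtain the upper bound on $V_n$. Theorem 4.1 supplies the lower bound, and Appendix B establishes the running time. □

If private randomization is allowed, publish a draw of $(P_v(s_v))_v$ from Lemma A.1 instead. For labels fixed in advance, Jensen's inequality and (A.7) bound the conditional expected gain of the cell estimates by $4m^2/N$. The rest of the proof is unchanged and gives $\mathbb E\,\mathrm{KE}\le\varepsilon_n$.

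### A.4 ACCURACY, HAZARDS, AND GENERAL EVENT FAMILIES

*Proof of Corollary 4.4.* Pinsker's inequality states that $\mathrm{kl}(y,q)\ge2(y-q)^2$. Together with Jensen's inequality it gives $\mathrm{CE}_u^2\le\mathrm{KE}_u/2$, and the first assertion follows.

For the second, use the Brier loss $y(1-q)^2+(1-y)q^2$. Consider a cell, pooled across streams, with $k$ records, mean label $\bar y$, and forecast $q$. Replacing $q$ by any constant reduces the total Brier loss in that cell by at most $k(\bar y-q)^2\le k\,\mathrm{kl}(\bar y,q)/2$. Sum over cells, apply (4.1) with $g$ equal to the cell means, and divide by $M$. □

*Proof of Proposition 4.5.* (a) With the bins fixed, a frozen forecaster publishes the same forecasts whether all facts expire in the first month or all survive. In these two sequences, every group has identical labels, so $\mathrm{KE}$ equals the total log loss divided by $n$. Since $\ell(q,0)+\ell(q,1)\ge\log4$, one of the sequences gives $\mathrm{KE}\ge M\log2$. The constant curve $1/2$ attains this bound because $\mathrm{kl}(y,1/2)\le\log2$.

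(b) A group's size times its relative entropy is at most its log loss, with equality when its labels are identical. Summed over the months at risk, a record's hazard log loss is minus the logarithm of the probability assigned to its outcome. The uniform forecast therefore has error at most $\log(M+1)$.

Conversely, let each fact expire in the first month $h$ with predicted hazard at most $1/(M+2-h)$, and let it survive if there is none. Within every group at risk, the labels are identical. An outcome in month $h$ has predicted probability at most

$$\frac1{M+2-h}\prod_{j<h}\frac{M+1-j}{M+2-j}=\frac1{M+1}.$$

When survival is chosen, its probability is at most the corresponding product over $j\le M$, which is also $1/(M+1)$. The error is thus at least $\log(M+1)$. □

*Proof of Corollary 4.6.* If two events cross, choose an outcome in which each of the two occurs exactly when its forecast is at most $1/2$. Each then contributes at least $\log2$, and the other contributions are nonnegative.

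Suppose no two events cross. Fix one outcome and replace every event containing it by its complement. Complementing the corresponding forecasts leaves $\mathrm{KE}$ unchanged. Any two events are now nested or disjoint, and we use the standard tree representation of such a family.

List the events by non-increasing size. Make the parent of each event the last earlier event that contains it, or a new root if there is none. Map each outcome to the last event containing it, or to the root. The events containing that outcome are exactly the non-root nodes on the path from the root to its image. Hence every label vector equals $y(t)$ for some node of a tree with $m+1$ nodes, and Theorem 4.3 applies. □

## B IMPLEMENTATION DETAILS

This appendix carries out Step 3 of Algorithm 1. Replace each of the numbers

$$L_v^1(q)=\log\frac{r_v(q)}q,\qquad L_v^0(q)=\log\frac{1-r_v(q)}{1-q}$$

by a multiple of $\eta/2$ within $\eta/2$ of it. This changes $\Gamma$ by at most $m\eta/2$, so an exact minimizer of the rounded objective is within $m\eta$ of optimal.

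For each non-root $v$, list the triples $(p_v,a,b)$ attainable by grid forecasts on $D_v$ that satisfy the coherence inequalities within $D_v$. Here $a$ is the subtree's contribution to (3.1) when the outcome lies outside $D_v$, and $b$ is its largest contribution over outcomes inside $D_v$.

To process a node, begin with $(\sigma,a,b)=(0,0,0)$ and merge its children one at a time. A child's triple $(p',a',b')$ updates the state to

$$\big(\sigma+p',\ a+a',\ \max\{b+a',\,a+b'\}\big).$$

Discard states with $\sigma>1$. At a non-root node, each grid value $q\ge\sigma$ then produces the triple $(q,\ a+L_v^0(q),\ b+L_v^1(q))$. At the root, select a state with the smallest $b$ and recover the forecast by backtracking, breaking ties in a fixed order.

Each unrounded logarithm has absolute value at most $\log\{N(n+2)\}$. The coordinate $\sigma$ takes at most $N+1$ values, and each of $a,b$ takes $O(m+m\eta^{-1}\log\{N(n+2)\})$ values. All lists therefore have polynomial size, and there are $m$ merges. This proves the running-time claim in Theorem 4.3.
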